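\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\rN}{\rho^{(N)}}
\newcommand{\uN}{u^{(N)}}
\newcommand{\xN}{\bar x^{(N)}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}[theorem]{Informal Result}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
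\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Stein variational gradient descent:\\
large deviations from product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
N\"usken and Renger derived, by a formal argument, the large-deviation principle for the
many-particle limit of stochastic Stein variational gradient descent. We give a short
rigorous proof. Its main step is to steer the particles along a prescribed path by running
the same algorithm with that path as a moving target. The steered particles are exactly
independent at each time, so the law of large numbers takes the place of a mean field
limit. The formal statement needs an additional hypothesis, as we show by an example, and
we assume that the limiting drift is weakly continuous. Non-smooth kernels are allowed.
For these, the lower bound is proved for paths of finite Fisher information and typical
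initial configurations. For smooth kernels, moment conditions replace both restrictions.
\end{abstract}

\section{Introduction}

Many methods for sampling from a \emph{target measure}
\[
  \pi=Z^{-1}e^{-V}\,\dd x\qquad\text{on }\R^d
\]
evolve $N$ interacting particles $\bar X_t=(X^1_t,\dots,X^N_t)$ and return their empirical
measure $\rN_t=\frac1N\sum_i\delta_{X^i_t}$. A mean field limit tells us which path this
measure follows when $N$ is large. A large-deviation principle tells us how improbable
every other path is.

\subsection{Stochastic Stein variational gradient descent}

Let $k$ be a positive definite kernel, let $\K(\bar x)$ be the $dN\times dN$ matrix with
blocks $\frac1Nk(x_i,x_j)I_{d\times d}$, and put $\bar\pi=\pi^{\otimes N}$. The stochastic
form of \emph{Stein variational gradient descent} (SVGD) is the diffusion
\begin{equation}\label{eq:SDE}
  \dd\bar X_t=\big(\K\nabla\log\bar\pi+\nabla\cdot\K\big)(\bar X_t)\,\dd t
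  +\sqrt{2\K(\bar X_t)}\,\dd W_t .
\end{equation}
The drift of the $i$th particle is
$\frac1N\sum_j[\nabla_{x_j}k(x_i,x_j)-k(x_i,x_j)\nabla V(x_j)]$. Writing $\nabla_2$ for the
gradient in the second argument, the expected limit is the \emph{Stein PDE}
$\partial_t\rho+\nabla\cdot(\rho\, b[\rho])=0$, where
\[
  b[\mu](x)=\int\beta(x,y)\,\mu(\dd y),\qquad
  \beta(x,y)=\nabla_2k(x,y)-k(x,y)\nabla V(y).
\]

\subsection{Large deviations and moving targets}

The main theorem of N\"usken and Renger \cite[Theorem 4.3]{NR} expresses the cost of a
deviation through the tangent norm of the Stein geometry, recalled in
Section~\ref{sec:rate}. Their conclusions on gradient flows and on long-time behaviour
both rest on it.

\begin{result}[N\"usken and Renger]\label{res:NR}
For a sufficiently regular path $(\rho_t)_{t\in[0,T]}$, the probability that $\rN$ stays
close to $\rho$ behaves like $e^{-N\I(\rho)}$, where
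\begin{equation}\label{eq:I}
  \I(\rho)=\frac14\int_0^T
  \big\|\partial_t\rho_t+\nabla\cdot(\rho_t\,b[\rho_t])\big\|^2_{T_{\rho_t}M}\,\dd t .
\end{equation}
\end{result}

The derivation in \cite{NR} is labelled formal. It computes the generator of $\rN$ on
functionals of measures, the limit of the corresponding nonlinear generator, and the
generator of a tilted process. It then supposes that the optimal tilt is smooth and that
the tilted interacting system converges to the prescribed solution of a nonlinear PDE.

A different tilt removes these steps. The dynamics \eqref{eq:SDE} preserves
$\pi^{\otimes N}$ \emph{whatever the target $\pi$ is}. So replace $\pi$ by $\rho_t$, and
add to each particle a velocity field that transports $\rho_t$. The new system has law
exactly $\rho_t^{\otimes N}$ at time $t$. Both its convergence and its cost can then be
read off from averages of independent random variables.

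\subsubsection*{Previous work}

SVGD is due to Liu and Wang \cite{LW}, and the noise in \eqref{eq:SDE} to Gallego and
R\'ios Insua \cite{GR}. The Stein geometry comes from \cite{Liu,DNS}, and the deterministic
mean field limit from \cite{LLN}. We know of no earlier rigorous proof of Informal
Result~\ref{res:NR}. Related systems with a small common noise are treated by the weak
convergence method in \cite{BC,CZ}. In \cite{BC} the coefficients are Lipschitz, and the
lower bound rests on uniqueness for a controlled nonlinear equation.

Our tools are known. The upper bound and the duality in Lemma~\ref{lem:dual} follow Dawson
and G\"artner \cite{DG}. Diffusions with prescribed marginals go back to Nelson and Carlen
\cite{Car}, and their use in large deviations to F\"ollmer \cite{Fo}. The closest method
is that of Fathi \cite[Section 2]{Fa}, who builds the tilt of a uniformly elliptic
reversible diffusion from the velocity and the score of a flow of marginals. Adding a
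transport field to track a moving target is the escorting of Vaikuntanathan and Jarzynski
\cite{VJ}. Feedback controls that decouple particles with independent noises appear, for
instance, in \cite{BS}. What we add is the observation that, for the correlated noise in
\eqref{eq:SDE}, the product flow $\rho_t^{\otimes N}$ already has asymptotically optimal
cost, with no smoothness of $k$ required on the diagonal.

\subsubsection*{Contributions and outline}

\begin{itemize}
\item We prove a precise form of Informal Result~\ref{res:NR}, Theorem~\ref{th:main}. The
proof needs no calculus on the space of measures, no cotangent spaces, no uniqueness
theorem for a nonlinear equation, and no smoothing of the optimal tilt.
\item We show that the statement is false under the standing assumptions of \cite{NR}
alone, so that any rigorous version needs further hypotheses. Remark~\ref{rem:scope} lists
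ours and says what they leave open.
\end{itemize}

Section~\ref{sec:prelim} contains the assumptions and Section~\ref{sec:rate} describes the
rate functional. The theorem is stated and proved in Section~\ref{sec:LD}. As in
\cite[Remark 4.1]{NR}, we work there with small balls. Appendix~\ref{app:closed} passes to
closed sets, and Appendix~\ref{app:example} contains the counterexample.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standing assumptions}

We write $\langle\mu,f\rangle=\int f\,\dd\mu$. For a measure $\mu$ and a vector field $v$
on $\R^d$ we put $\bar\mu=\mu^{\otimes N}$ and $\bar v(\bar x)=(v(x_1),\dots,v(x_N))$. Fix
$T>0$ and a sequence $(\phi_m)\subset C_c^\infty(\R^d)$ that is dense in the unit ball of
$C_0(\R^d)$. The space $\Cc$ of weakly continuous paths of probability measures on $[0,T]$
is separable, and its usual topology is given by
\[
  \dist(\rho,\rho')=\sup_{t\le T}\sum_{m\ge1}2^{-m}|\langle\rho_t-\rho'_t,\phi_m\rangle| .
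\]
Open balls are denoted by $\Bc_\epsilon(\rho)$. The particles start from deterministic
configurations $\xN$ whose empirical measures converge weakly to a fixed probability
measure $\rho_0$. This convention and the next two assumptions are those of \cite{NR}.

\begin{assumption}\label{ass:V}
$V\in C^1(\R^d)$ and $e^{-V}\in L^1(\R^d)$.
\end{assumption}

\begin{assumption}\label{ass:k}
The kernel $k$ is symmetric, positive definite, bounded and continuous, and it is $C^1$
away from the diagonal.
\end{assumption}

\subsection{Assumptions on the dynamics}

Two more properties are used tacitly in \cite{NR}. The first is that \eqref{eq:SDE}
defines a process. Put $q(x)=k(x,x)$.

\begin{assumption}\label{ass:wp}
The function $q$ is $C^1$ with bounded gradient. From $\xN$, and from Lebesgue-almost every
configuration, \eqref{eq:SDE} has a weak solution on $[0,T]$. It is unique in law, also
among solutions defined only up to a stopping time.
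\end{assumption}

We set $\nabla_2k(x,x)=\frac12\nabla q(x)$, which is the true value when $k\in C^1$. The
drift of $X^i$ is then $b[\rN](X^i)+\frac1{2N}\nabla q(X^i)$.

The second property is that the Stein PDE depends continuously on the measure. It is what
permits treating a Radon--Nikodym density as nearly constant on a small ball. Define
\[
  \Psi_\phi(x,y)=\tfrac12\big[\nabla\phi(x)\cdot\beta(x,y)+\nabla\phi(y)\cdot\beta(y,x)\big],
  \qquad B(\mu,\phi)=\iint\Psi_\phi\,\dd\mu\,\dd\mu .
\]
Thus $B(\mu,\phi)$ is the symmetrised form of $\int\nabla\phi\cdot b[\mu]\,\dd\mu$.

\begin{assumption}\label{ass:cont}
For each $\phi\in C_c^\infty(\R^d)$, the function $\Psi_\phi$ is bounded and continuous.
\end{assumption}

\begin{remark}[Examples]
If $k(x,y)=h(x-y)$, the part of $\Psi_\phi$ that does not involve $V$ equals
$-\frac12(\nabla\phi(x)-\nabla\phi(y))\cdot\nabla h(x-y)$, which is continuous as soon as
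$|z||\nabla h(z)|\to0$ for $z\to0$. Hence, when $\nabla V$ grows at most polynomially,
Assumption~\ref{ass:cont} holds for all the kernels named in \cite{NR}: the Mat\'ern
kernels and $\exp(-|x-y|^p/\sigma^p)$ for $0<p\le2$.

Assumption~\ref{ass:wp} holds if $k\in C_b^2$ and $\nabla V$ is Lipschitz, because
$\sqrt\K$ is then Lipschitz \cite[Section 5.2]{SV}. Suppose instead that $q\in C^1_b$ and
that $k$ is integrally strictly positive definite, as in \cite{NR}. Away from collisions
the coefficients are continuous and $\K$ is invertible, so \eqref{eq:SDE} is well posed
until collision or explosion \cite[Chapters 7 and 10]{SV}. For $d\ge2$ neither occurs from
almost every starting point. This follows from the recurrence criterion
\cite[Theorem 1.6.3]{FOT}, since $\K$ is bounded, $\bar\pi$ is finite and the collision set
has codimension at least two.
\end{remark}

\subsection{Reproducing kernels}

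Let $\Hc=\Hc_k^d$ be the space of vector fields with components in the reproducing kernel
Hilbert space of $k$. Put $\LL=L^2(0,T;\Hc)$ and $\kappa^2=\sup q$. We have
$\|k(\cdot,y)a\|_\Hc\le\kappa|a|$ for $a\in\R^d$, and $\sup|v|\le\kappa\|v\|_\Hc$. For a
vector field $f\in L^1(\mu)$, the Bochner integral
\[
  \T_\mu f=\int k(\cdot,y)f(y)\,\mu(\dd y)\in\Hc
  \qquad\text{satisfies}\qquad
  \langle v,\T_\mu f\rangle_\Hc=\int v\cdot f\,\dd\mu .
\]
In particular $\|\T_\mu f\|_\Hc^2=\iint k(x,y)f(x)\cdot f(y)\,\mu(\dd x)\mu(\dd y)$, also
for signed $\mu$. So $\mu\mapsto\T_\mu f$ is weakly continuous when $f$ is bounded and
continuous. If $\mu^{(N)}$ is the empirical measure of $N$ independent samples from $\mu$,
additivity of variances gives
\begin{equation}\label{eq:var}
  \EE\,\big\|\T_{\mu^{(N)}}f-\T_\mu f\big\|_\Hc^2\le\frac{\kappa^2}{N}\int|f|^2\,\dd\mu .
\end{equation}

\subsection{Two facts from stochastic analysis}

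A continuous local martingale with $M_0=0$ and $\langle M\rangle_T\le c$ satisfies
\begin{equation}\label{eq:exp}
  \PP\Big(\sup_{t\le T}|M_t|\ge\eta\Big)\le2e^{-\eta^2/(2c)} .
\end{equation}
We also use the following general existence theorem, only for fixed $N$.

\begin{theorem}[Superposition principle {\cite[Theorem 2.5 and Proposition 2.8]{Tr}}]
\label{th:sup}
Let $\mathcal L_tg=a_t:\nabla^2g+c_t\cdot\nabla g$ have Borel coefficients on
$(0,T)\times\R^n$, with $a$ symmetric and positive semi-definite. Let
$(\nu_t)_{t\in[0,T]}$ be a weakly continuous path of probability measures that solves
$\partial_t\nu_t=\mathcal L_t^*\nu_t$ in distributions and satisfies
$\int_0^T\langle\nu_t,|a_t|+|c_t|\rangle\,\dd t<\infty$. Then
$\dd Y_t=c_t(Y_t)\,\dd t+\sqrt{2a_t(Y_t)}\,\dd W_t$ has a weak solution with $Y_t\sim\nu_t$
for all $t$. For $\nu_0$-almost every $y$, conditioning on $Y_0=y$ gives a weak solution
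started at $y$.
\end{theorem}

\section{The rate functional}\label{sec:rate}

The Stein tangent norm of a distribution $\xi$ is
\[
  \|\xi\|_{T_\mu M}=\inf\{\|v\|_\Hc:\ \xi+\nabla\cdot(\mu v)=0\}.
\]
The constraint prescribes $\langle v,\T_\mu\nabla\phi\rangle_\Hc$ for all
$\phi\in C_c^\infty$. The minimiser is therefore the unique solution in the closure of
$\T_\mu\nabla C_c^\infty$, which is how the norm is defined in \cite{DNS,NR}.

\begin{definition}
Let $\rho\in\Cc$ start at $\rho_0$. We call $u\in\LL$ a \emph{control} for $\rho$ if
$\partial_t\rho+\nabla\cdot(\rho(b[\rho]+u))=0$, in the sense that
\begin{equation}\label{eq:control}
  \langle\rho_t-\rho_0,\phi\rangle
  =\int_0^t\Big[B(\rho_r,\phi)+\langle u_r,\T_{\rho_r}\nabla\phi\rangle_\Hc\Big]\dd r
  \qquad\text{for all }t\le T,\ \phi\in C_c^\infty(\R^d).
\end{equation}
We let $\I(\rho)$ be the infimum of $\frac14\|u\|_\LL^2$ over all controls. It is $+\infty$
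if there is none, or if $\rho$ does not start at $\rho_0$.
\end{definition}

A \emph{step function} $\phi$ takes a value $\phi^l\in C_c^\infty(\R^d)$ on each interval
$[t_{l-1},t_l)$ of a finite partition of $[0,T)$. For such $\phi$ put
\[
  \ell(\rho,\phi)=\sum_l\langle\rho_{t_l}-\rho_{t_{l-1}},\phi^l\rangle
  -\int_0^TB(\rho_t,\phi_t)\,\dd t,\qquad
  J(\rho,\phi)=\ell(\rho,\phi)-\|\T_\rho\nabla\phi\|_\LL^2 .
\]
By Assumption~\ref{ass:cont} and bounded convergence, $J(\cdot,\phi)$ is continuous on
$\Cc$.

\begin{lemma}\label{lem:dual}
If $\rho$ starts at $\rho_0$, then $\I(\rho)=\sup_\phi J(\rho,\phi)$, and $\I(\rho)$ is
given by \eqref{eq:I}, with $\partial_t\rho$ the weak derivative. If $\I(\rho)<\infty$, an
optimal control exists.
\end{lemma}

\begin{proof}
Let $S$ be the supremum. Equation \eqref{eq:control} is equivalent to
$\ell(\rho,\phi)=\langle u,\T_\rho\nabla\phi\rangle_\LL$ for all step functions, so
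$S\le\I(\rho)$ by Young's inequality. If $S<\infty$, scaling $\phi$ gives
$|\ell(\rho,\phi)|\le2\sqrt S\,\|\T_\rho\nabla\phi\|_\LL$. The Riesz theorem then provides
a control $u$ in the $\LL$-closure of $\{\T_\rho\nabla\phi\}$ with
$\frac14\|u\|_\LL^2\le S$. Hence $\I(\rho)=S$ and $u$ is optimal.

For almost every $t$, the field $u_t$ lies in the closure of $\T_{\rho_t}\nabla C_c^\infty$.
So $\|u_t\|_\Hc$ is the tangent norm of
$-\nabla\cdot(\rho_tu_t)=\partial_t\rho_t+\nabla\cdot(\rho_tb[\rho_t])$, which gives
\eqref{eq:I} when $S<\infty$. Finally, the right-hand side of \eqref{eq:I} is at least $S$,
again by Young's inequality, so the identity also holds when $S=\infty$.
\end{proof}

\begin{definition}
A path $\rho\in\Cc$ is \emph{regular} if each $\rho_t$ has a positive $C^1$ density and,
with $s_t=\nabla\log(\rho_t/\pi)$,
\begin{equation}\label{eq:reg}
  \int_0^T\!\!\iint\Big(|s_t(x)|^2+|\nabla V(x)|+|\nabla_2k(x,y)|\Big)
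  \rho_t(\dd x)\,\rho_t(\dd y)\,\dd t<\infty .
\end{equation}
\end{definition}

The first term is the Fisher information. The other two make the integral $b[\rho_t]$
converge absolutely.

\section{Large deviations of the empirical measure}\label{sec:LD}

\begin{theorem}[Large-deviation principle]\label{th:main}
Let Assumptions \ref{ass:V}--\ref{ass:cont} hold.
\begin{enumerate}
\item[(a)] For every $\rho\in\Cc$,
\begin{equation}\label{eq:upper}
  \lim_{\epsilon\to0}\limsup_{N\to\infty}\frac1N\log\PP\big(\rN\in\Bc_\epsilon(\rho)\big)
  \le-\I(\rho).
\end{equation}
\item[(b)] There are sets $G_N\subset(\R^d)^N$ with $\rho_0^{\otimes N}(G_N)\to1$ and the
following property. If $\xN\in G_N$ for all large $N$, then every regular path $\rho$
satisfies
\begin{equation}\label{eq:lower}
  \liminf_{N\to\infty}\frac1N\log\PP\big(\rN\in\Bc_\epsilon(\rho)\big)\ge-\I(\rho)
  \qquad\text{for all }\epsilon>0 .
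\end{equation}
\item[(c)] Let $k\in C_b^2$, and let the initial configurations satisfy
\begin{equation}\label{eq:UI}
  \lim_{L\to\infty}\sup_N\int_{|x|>L}\ \sup_{|y-x|\le R}|\nabla V(y)|\ \rN_0(\dd x)=0
  \qquad\text{for all }R>0 .
\end{equation}
Then, whether or not $\xN\in G_N$, the bound \eqref{eq:lower} holds for every $\rho\in\Cc$
with $\sup_t\langle\rho_t,|\nabla V|\rangle<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the formal statement]\label{rem:scope}
Assumptions \ref{ass:wp} and \ref{ass:cont} are not written down in \cite{NR}. The first
gives the statement a meaning, and without the second it can fail
(Appendix~\ref{app:example}). Unlike the derivation there, we ask nothing of the optimal
control beyond $u\in\LL$.

For smooth kernels, part (c) covers every path of finite cost considered in \cite{NR}.
Indeed, expanding the square in \eqref{eq:I} with the chain rule assumed there gives
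$\int_0^T\|\partial_t\rho_t\|^2_{T_{\rho_t}M}\,\dd t<\infty$. Mass then travels a bounded
distance, and the moment bound follows from \eqref{eq:UI}.

For non-smooth kernels, part (b) is narrower than the formal statement in two ways. It
requires the integrability \eqref{eq:reg}, and it omits a set of initial configurations of
vanishing probability. We do not know whether these restrictions can be removed. They are
not needed wherever the convergence of the tilted system postulated in
\cite[Lemma 4.8]{NR} is true, since Lemma~\ref{lem:girsanov} then applies directly.
\end{remark}

\subsection{It\^o's formula and the upper bound}

A \emph{feedback} is a process $\uN_t=\uN(t,\bar X_t)$ given by a Borel map with values in
$\Hc$. It defines the controlled system
\begin{equation}\label{eq:cSDE}
  \dd\bar X_t=\big(\K\nabla\log\bar\pi+\nabla\cdot\K+\bar u^{(N)}_t\big)(\bar X_t)\,\dd t
  +\sqrt{2\K(\bar X_t)}\,\dd W_t .
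\end{equation}
The covariation of $X^i$ and $X^j$ is $\frac2Nk(X^i,X^j)I_{d\times d}\,\dd t$. For
$\phi\in C^2$, It\^o's formula applied to $\frac1N\sum_i\phi(X^i_t)$ therefore gives
\begin{equation}\label{eq:ito}
  \dd\langle\rN_t,\phi\rangle
  =\Big[B(\rN_t,\phi)+\langle\uN_t,\T_{\rN_t}\nabla\phi\rangle_\Hc
  +\tfrac1N\langle\rN_t,q\Delta\phi+\tfrac12\nabla q\cdot\nabla\phi\rangle\Big]\dd t
  +\dd M^\phi_t ,
\end{equation}
where $M^\phi$ is a continuous local martingale with
$\dd\langle M^\phi\rangle_t=\frac2N\|\T_{\rN_t}\nabla\phi\|_\Hc^2\,\dd t$.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
If $\rho$ does not start at $\rho_0$, small balls have probability zero for large $N$.
Otherwise fix a step function $\phi$ and sum \eqref{eq:ito}, with $\uN=0$, over its
intervals. This gives
\[
  NJ(\rN,\phi)=NM_T-\tfrac12\langle NM\rangle_T+O(1)
\]
for a martingale $M$, with a deterministic bound on the error. Hence
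$\EE\, e^{NJ(\rN,\phi)}\le C_\phi$, and Markov's inequality yields
\[
  \PP\big(\rN\in\Bc_\epsilon(\rho)\big)
  \le C_\phi\exp\Big(-N\inf_{\Bc_\epsilon(\rho)}J(\cdot,\phi)\Big).
\]
By continuity of $J(\cdot,\phi)$, the left-hand side of \eqref{eq:upper} is at most
$-J(\rho,\phi)$. Now optimise over $\phi$ using Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Moving targets and the lower bound}

The usual change of measure reduces the lower bound to finding a good feedback.

\begin{lemma}[Change of measure]\label{lem:girsanov}
Let $u$ be an optimal control for $\rho$. Suppose that there are feedbacks $\uN$ and weak
solutions of \eqref{eq:cSDE} started at $\xN$ such that
\begin{equation}\label{eq:steer}
  D_N:=\dist(\rN,\rho)+\|\uN-u\|_\LL\longrightarrow0\qquad\text{in probability}.
\end{equation}
Then \eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
For $v\in\Hc$ and $a\in(\R^d)^N$, the reproducing property gives
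\[
  a\cdot\bar v(\bar x)=\Big\langle v,\sum_ik(\cdot,x_i)a_i\Big\rangle_\Hc
  \le\sqrt{N/2}\;\|v\|_\Hc\,\big|\sqrt{2\K(\bar x)}\,a\big| .
\]
So, using the pseudo-inverse, we can write
$\bar u^{(N)}_t(\bar X_t)=\sqrt{2\K(\bar X_t)}\,\theta_t$ with
$|\theta_t|^2\le\frac N2\|\uN_t\|_\Hc^2$.

Let $\QQ$ be the probability measure carrying the controlled solution. Fix
$c>\|u\|_\LL^2$, and let $\tau$ be the first time at which $\int_0^t\|\uN_r\|_\Hc^2\,\dd r$
reaches $c$, with $\tau=\infty$ if there is none. Put
\[
  S=\int_0^{T\wedge\tau}\theta_t\cdot\dd W_t,\qquad
  \mathcal E=\exp\Big(-S-\frac12\int_0^{T\wedge\tau}|\theta_t|^2\,\dd t\Big)\ge e^{-S-Nc/4}.
\]
Novikov's condition holds. By Girsanov's theorem, $\bar X$ solves \eqref{eq:SDE} up to time
$\tau$ under $\mathcal E\,\dd\QQ$. Assumption~\ref{ass:wp} now gives
\[
  \PP\big(\rN\in\Bc_\epsilon(\rho)\big)
  \ge e^{-Nc/4-N^{3/4}}\;
  \QQ\big(\rN\in\Bc_\epsilon(\rho),\ \tau>T,\ S\le N^{3/4}\big).
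\]
The last probability tends to one, by \eqref{eq:steer} and because $\EE_\QQ S^2\le Nc/2$.
Finally let $c\downarrow\|u\|^2_\LL=4\I(\rho)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Moving target]\label{lem:product}
Let $\rho$ be a regular path with control $u$. With the feedback
\begin{equation}\label{eq:feedback}
  \uN_t=u_t+\T_{\rN_t}s_t-\T_{\rho_t}s_t ,
\end{equation}
the system \eqref{eq:cSDE} has a weak solution with $\bar X_t\sim\rho_t^{\otimes N}$ for
every $t\in[0,T]$. For these solutions, $\EE D_N\to0$.
\end{lemma}

\begin{proof}
\emph{The velocity of the path.} By \eqref{eq:reg}, $\nabla_2k$ is locally integrable. It
is a weak derivative of $k$, because $k$ is continuous and a coordinate line meets the
diagonal at most once. Also $\nabla\rho_t=\rho_t(s_t-\nabla V)$ is integrable for almost
every $t$. Integrating by parts, we find for almost every $(t,x)$ that
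\[
  b[\rho_t](x)=-\int k(x,y)\,(\nabla\rho_t+\rho_t\nabla V)(y)\,\dd y=-\T_{\rho_t}s_t(x).
\]
Thus \eqref{eq:control} reads $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ with
$v_t=u_t-\T_{\rho_t}s_t$. Testing against tensor products and using the product rule, we
obtain
\begin{equation}\label{eq:tensor}
  \partial_t\bar\rho_t+\nabla\cdot(\bar\rho_t\bar v_t)=0 .
\end{equation}

\emph{The law of the particles.} We have $\uN_t=v_t+\T_{\rN_t}s_t$. Evaluated at $x_i$, the
second summand is $\frac1N\sum_jk(x_i,x_j)s_t(x_j)$, which is the $i$th block of
$\K\nabla\log(\bar\rho_t/\bar\pi)$. Hence the drift in \eqref{eq:cSDE} equals
\[
  \K\nabla\log\bar\rho_t+\nabla\cdot\K+\bar v_t ,
\]
and the generator is
$\mathcal L_tg=\bar\rho_t^{\,-1}\nabla\cdot(\bar\rho_t\K\nabla g)+\bar v_t\cdot\nabla g$.
For compactly supported $g$, the first term integrates to zero against $\bar\rho_t$. So
\eqref{eq:tensor} says precisely that $\partial_t\bar\rho_t=\mathcal L_t^*\bar\rho_t$. The
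coefficients are integrable against $\bar\rho_t\,\dd t$ by \eqref{eq:reg}, and
Theorem~\ref{th:sup} provides the solution.

\emph{Convergence.} At each fixed time the particles are independent with law $\rho_t$. By
\eqref{eq:var},
\begin{equation}\label{eq:cost}
  \EE\|\uN-u\|_\LL^2\le\frac{\kappa^2}N\int_0^T\langle\rho_t,|s_t|^2\rangle\,\dd t
  \longrightarrow0 .
\end{equation}
For $\phi\in C_c^\infty$, subtracting \eqref{eq:control} from \eqref{eq:ito} gives
\begin{align*}
  \sup_t|\langle\rN_t-\rho_t,\phi\rangle|
  \le{}&|\langle\rN_0-\rho_0,\phi\rangle|
  +\int_0^T|B(\rN_t,\phi)-B(\rho_t,\phi)|\,\dd t\\
  &+\int_0^T\big|\langle\uN_t,\T_{\rN_t}\nabla\phi\rangle_\Hc
  -\langle u_t,\T_{\rho_t}\nabla\phi\rangle_\Hc\big|\,\dd t
  +\sup_t|M^\phi_t|+\frac{C_\phi}N .
\end{align*}
Each term tends to zero in mean. For the first two, use the law of large numbers at each
fixed time and bounded convergence. For the third, use \eqref{eq:cost} and \eqref{eq:var}
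with $f=\nabla\phi$. For the martingale, use $\langle M^\phi\rangle_T\le C_\phi/N$. Taking
$\phi=\phi_m$ and summing gives $\EE\dist(\rN,\rho)\to0$.
\end{proof}

It remains to condition on the starting point.

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
We may assume that regular paths of finite cost exist, so that $\rho_0$ has a density.
Choose a sequence $\rho^m$ of them such that the pairs $(\rho^m,\I(\rho^m))$ are dense among
all such pairs in $\Cc\times\R$. Apply Lemma~\ref{lem:product} to $\rho^m$ and its optimal
control, and put
\[
  e^m_N(\bar x)=\EE[1\wedge D_N\mid\bar X_0=\bar x],\qquad
  e_N=\sum_m2^{-m}e_N^m,\qquad\delta_N=\langle\rho_0^{\otimes N},e_N\rangle .
\]
Then $\delta_N\to0$. Let $G_N=\{e_N\le\sqrt{\delta_N}\}$, with the null set removed on which
one of the conditioned laws fails to solve \eqref{eq:cSDE}. Markov's inequality gives
$\rho_0^{\otimes N}(G_N)\ge1-\sqrt{\delta_N}$.

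If $\xN\in G_N$, then $e^m_N(\xN)\to0$ for each $m$, and Lemma~\ref{lem:girsanov} gives
\eqref{eq:lower} for each $\rho^m$. For any other regular path of finite cost,
$\Bc_\epsilon(\rho)$ is a neighbourhood of paths $\rho^m$ whose cost is arbitrarily close to
$\I(\rho)$.
\end{proof}

\subsection{Smooth kernels}

When $k$ is smooth the interaction itself lies in $\Hc$, and a feedback can simply cancel
it.

\begin{proof}[Proof of Theorem \ref{th:main}(c)]
For $k\in C_b^2$, the map $y\mapsto k(\cdot,y)$ is continuously differentiable into
$\Hc_k$, with bounded derivative \cite[Lemma 4.34]{SC}. Hence each $v\in\Hc$ is Lipschitz
with constant at most $C\|v\|_\Hc$. Moreover $y\mapsto\beta(\cdot,y)$ is continuous into
$\Hc$, with norm at most $C(1+|\nabla V(y)|)$.

Let $\I(\rho)<\infty$, let $u$ be optimal, and put $v_t=u_t+b[\rho_t]$. Then $v\in\LL$, and
$\rho_t$ is the image of $\rho_0$ under the flow $\Phi_t$ of $v$, by the method of
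characteristics \cite[Proposition 8.1.8]{AGS}. With the feedback $\uN_t=v_t-b[\rN_t]$, the
system \eqref{eq:cSDE} becomes
\[
  \dd X^i_t=v_t(X^i_t)\,\dd t+\tfrac1{2N}\nabla q(X^i_t)\,\dd t
  +\big(\sqrt{2\K(\bar X_t)}\,\dd W_t\big)_i ,
\]
which has Lipschitz coefficients and hence a solution. Each of the $dN$ noise coordinates
has quadratic variation at most $2\kappa^2T/N$. By \eqref{eq:exp}, a union bound and
Gr\"onwall's inequality,
\[
  \Delta_N:=\max_i\sup_t|X^i_t-\Phi_t(X^i_0)|\longrightarrow0\qquad\text{in probability}.
\]

Let $f$ be continuous, with values in $\R$ or $\Hc$, and with $\|f\|\le C(1+|\nabla V|)$. We
claim that $\sup_t\|\langle\rN_t-\rho_t,f\rangle\|\to0$ in probability. If $f$ has compact
support, this follows from $\Delta_N\to0$ and $\rN_0\to\rho_0$, since $f$ is uniformly
continuous and $t\mapsto f\circ\Phi_t$ is continuous in the supremum norm. In general, on
$\{\Delta_N\le1\}$ all particles and flow lines stay within a fixed distance $R$ of their
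starting points. By \eqref{eq:UI} and tightness, cutting $f$ off outside a large ball then
causes a uniformly small error, which proves the claim.

The choices $f=\phi_m$ and $f(y)=\beta(\cdot,y)$ give \eqref{eq:steer}, because
$\uN_t-u_t=b[\rho_t]-b[\rN_t]$. Lemma~\ref{lem:girsanov} completes the proof.
\end{proof}

\section{Conclusion and outlook}

The noise in stochastic SVGD is chosen so that a product measure is invariant. Applied to a
moving target, the same property gives the large-deviation lower bound, and
\eqref{eq:cost} measures the distance to the optimal control at finite $N$. It would be
interesting to know whether, for non-smooth kernels, exceptional initial configurations can
change the rate. The long-time analysis of $\I$ in \cite[Section 6]{NR} is a separate,
deterministic question, which we have not revisited.

\appendix

\section{From balls to closed sets}\label{app:closed}

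By a finite covering, \eqref{eq:upper} gives the upper bound for compact sets. For closed
sets we use $V$ as a Lyapunov function, as is done for the Stein PDE in \cite{LLN}. Put
$\Cc_V=\{\rho\in\Cc:\sup_t\langle\rho_t,V\rangle<\infty\}$.

\begin{proposition}
In addition to Assumptions \ref{ass:V}--\ref{ass:cont}, let $V\ge1$ be $C^2$ and tend to
infinity, with $|\nabla V|+|\nabla^2V|\le CV$ and $\sup_N\langle\rN_0,V\rangle<\infty$.
Suppose also that
\begin{equation}\label{eq:lyap}
  \nabla V(x)\cdot\nabla_2k(x,y)+\nabla V(y)\cdot\nabla_2k(y,x)\le C\,(V(x)+V(y)),
\end{equation}
which is then automatic if $\nabla_2k$ is bounded, and for all the kernels named in
\cite{NR}. Then every closed $F\subset\Cc$ satisfies
\[
  \limsup_{N\to\infty}\frac1N\log\PP(\rN\in F)\le-\inf_{F\cap\Cc_V}\I .
\]
If moreover $k\in C_b^2$ and \eqref{eq:UI} holds, then $\rN$ satisfies the full
large-deviation principle, with the good rate function equal to $\I$ on $\Cc_V$ and to
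$+\infty$ elsewhere.
\end{proposition}

\begin{proof}
For each $L>0$ we find a compact set $A_L\subset\Cc_V$ with
$\PP(\rN\notin A_L)\le2e^{-NL}$. This gives the first claim.

Let $Y_t=e^{-\lambda t}\langle\rN_t,V\rangle$. By \eqref{eq:lyap},
$B(\rN_t,V)\le C\langle\rN_t,V\rangle-\|\T_{\rN_t}\nabla V\|_\Hc^2$. By \eqref{eq:ito}, the
drift of $e^{NY_t}$ is therefore at most
\[
  Ne^{NY_t}\Big[(C'-\lambda)Y_t
  -(e^{-\lambda t}-e^{-2\lambda t})\|\T_{\rN_t}\nabla V\|_\Hc^2\Big].
\]
For $\lambda=C'$ this is nonpositive, so $e^{NY}$ is a supermartingale. Its maximal
inequality gives $\PP(\sup_t\langle\rN_t,V\rangle>L')\le e^{-NL}$ for some $L'$ independent
of $N$.

Next, $\langle\rN_t,\phi_m\rangle$ has drift bounded by a constant $C_m$, and its quadratic
variation grows at rate at most $C_m/N$. Let $n\ge1$ and $\delta\le1/(nC_m)$, and apply
\eqref{eq:exp} on consecutive intervals of length $\delta$. The modulus of continuity at
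scale $\delta$ exceeds $6/n$ with probability at most
$2\lceil T/\delta\rceil e^{-N/(2n^2C_m\delta)}$. For a small $\delta=\delta_{m,n}$ this is
below $2^{-m-n}e^{-NL}$ for all $N$. Let $A_L$ consist of the paths that obey the moment
bound and all these modulus bounds. It is compact by the theorems of Prokhorov and
Arzel\`a--Ascoli.

For the second claim, Theorem~\ref{th:main}(c) gives the lower bound at every path in
$\Cc_V$. Applied to the complement of $A_L$, it shows that $\Cc_V\cap\{\I<L\}\subset A_L$.
Since $\I$ is lower semicontinuous by Lemma~\ref{lem:dual}, the sublevel sets are compact.
\end{proof}

\section{A counterexample without Assumption \ref{ass:cont}}\label{app:example}

Take $d=1$, $V(x)=x^2/2$ and $k(x,y)=1+e^{-(x-y)^2}$. This kernel is smooth, bounded and
integrally strictly positive definite. So all assumptions of \cite{NR} hold, as does
Assumption~\ref{ass:wp}. Start the first particle at $N$. Start the others so that their
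empirical measures converge to $\pi$ and have bounded second moments. Then $\rho_0=\pi$,
and the constant path $\pi$ has zero cost in \eqref{eq:I} because $b[\pi]=0$. We show that
nevertheless
\[
  \limsup_{N\to\infty}\frac1N\log\PP\big(\rN\in\Bc_\epsilon(\pi)\big)<0
  \qquad\text{for small }\epsilon .
\]

Let $E_N$ be the event that the martingale parts of all particles stay in $[-1,1]$. By
\eqref{eq:exp}, its complement has probability at most $2Ne^{-N/(8T)}$. Since
$|\beta(x,y)|\le1+2|y|$ and the initial first moments are bounded, Gr\"onwall's inequality
shows that on $E_N$ no particle moves further than a constant independent of $N$.

On $E_N$, the contribution $\frac1N\beta(x,X^1_t)$ of the first particle to $b[\rN_t](x)$
therefore tends to $-1$, uniformly in $t$ and locally uniformly in $x$. The other particles
keep bounded second moments. If also $\rN\in\Bc_\epsilon(\pi)$, their contribution tends to
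$b[\pi]=0$ in the same sense, as $N\to\infty$ and then $\epsilon\to0$.

Choose $\phi\in C_c^\infty$ with $\langle\pi,\phi'\rangle=1$. On
$E_N\cap\{\rN\in\Bc_\epsilon(\pi)\}$, the quantity $B(\rN_t,\phi)$ is uniformly close to
$-1$, while $\langle\rN_T-\rN_0,\phi\rangle$ is close to $0$. For small $\epsilon$ and large
$N$, equation \eqref{eq:ito} thus forces $M^\phi_T\ge T/2$. By \eqref{eq:exp} this has
probability at most $2e^{-cN}$ for some $c>0$, which proves the claim.

\end{document}
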